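# The Computational Price of Heterogeneous Delay Constraints in Ad Hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheduler of Jaramillo, Srikant, and Ying achieves the capacity region of a single-hop network with heterogeneous delay constraints by solving a maximum weight problem in every frame. We determine how much of this guarantee can be kept in polynomial time when the interference graph is a cocomparability graph. On such graphs the problem is solvable exactly if all packets share one transmission window and the channel is either known or acknowledged per frame. With heterogeneous windows, we prove that for every $\eta>0$ it is NP-hard to distinguish a frame in which all packets can be delivered from one in which at most a fraction $1-1/e+\eta$ can be delivered. This holds with perfect channels and one packet per link, and the constant $1-1/e$ is optimal. For nested windows of depth $H$ in the same two channel models, the best polynomial-time ratio is $1-1/e+e^{-\Theta(H)}$ unless P = NP. For $H=2$ it lies between $0.731$ and $0.769$. Unless NP = RP, the same bounds govern online schedulers with polynomial computation and polynomial service deficits.

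## I. Introduction

This paper asks what it costs, in computation, to let real-time packets have different arrival times and deadlines. For best-effort traffic, the capacity region is achieved by finding a maximum weight independent set of the interference graph in every slot [2]. For real-time traffic, Hou, Borkar, and Kumar [3] introduced a model based on frames, and Jaramillo and Srikant [4] extended it to ad hoc networks with homogeneous delays. Jaramillo, Srikant, and Ying [1] then allowed heterogeneous delays. Their scheduler has the same form and the same guarantees as in the homogeneous case, but it must optimize over a whole frame at once.

On arbitrary interference graphs even one slot is intractable, and Shah, Tse, and Tsitsiklis [5] used such intractability to obtain limits on low-delay scheduling. To isolate the effect of heterogeneity, one needs networks in which the homogeneous problem is easy. We use those whose interference graph is a cocomparability graph. They include colocated networks and standard models of networks laid along a road. Their homogeneous problem reduces to a minimum cost flow, as in Frank's work on unions of chains [6].

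Scheduling with windows is a list coloring problem in which the lists are intervals, and its exact version is NP-complete already on interval graphs [7]. The rounding method of Fleischer et al. [8] gives a ratio of $1-1/e$ whenever a single slot can be optimized. That ratio is tight for unstructured set systems [9], but this does not settle the question for graphs on which the homogeneous problem is solvable exactly. For the larger class of perfect graphs, DeHaan and Friggstad [10] show that the homogeneous problem is APX-hard and ask whether $1-1/e$ can be improved. The closest algorithmic work is by Solovey et al. [11], who cover an acyclic graph by paths that collect private and shared rewards. This resembles our case of depth two, and their ratio tends to $1/2$. Guarantees such as those in [12] concern a different obstacle, namely unknown future arrivals.

Our contributions, all for cocomparability interference graphs, are the following.

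1. We prove that heterogeneous windows make the frame problem of [1] NP-hard to approximate within any constant ratio above $1-1/e$. Thus, in the worst case, the structure that makes the homogeneous problem exactly solvable gives no advantage over the generic ratio.
2. For nested windows of depth $H\ge2$, we prove NP-hardness above an explicit constant $\gamma_H\le 1-1/e+(1-1/e)^H$.
3. For known channels or per-frame feedback, we give an algorithm with ratio $(1-e^{-1})/(1-e^{-H})$ at depth $H$. Hence the exponential decay in $H$ is correct, although we do not determine the exact ratio for a fixed $H\ge2$.
4. We transfer these bounds to the fraction of the capacity region achievable with polynomial computation and polynomial deficits. The impossibility part assumes NP ≠ RP.

Section II describes the model. Section III constructs the hard networks, and Section IV gives the algorithm. Section V treats online scheduling, and Section VI concludes. Proofs are in the appendices.

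## II. Network Model

We use the model of [1]. The links form a set $\mathcal L$, and an interference graph specifies which pairs cannot transmit in the same slot. A frame has $T$ slots. Packets reach a link in batches. Each batch has a *window*, the interval of slots from its arrival to its deadline. Windows lie inside the frame, and the windows of one link are disjoint. All batches and windows are revealed when the frame starts.

There are three channel models.

1. *Known channel state.* Link $l$ can deliver $c_l$ packets per slot, and $c_l$ is revealed when the frame starts.
2. *Per-frame feedback.* The state $c_l$ is Bernoulli with mean $\bar c_l$. It is constant during the frame and is revealed at its end.
3. *Per-slot feedback.* The state $c_{lt}$ in slot $t$ is Bernoulli with mean $\bar c_l$ and is revealed after that slot. We take states in different slots to be independent.

*Perfect channels*, whose state is always $1$, are a special case of all three.

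Given weights $\pi_l\ge0$, the *frame problem* is to maximize $\sum_l\pi_l E[I_l]$, where $I_l$ is the number of packets that link $l$ delivers on time. The scheduler of [1] solves it with $\pi_l=w_l/\epsilon+d_l$, where $w_l/\epsilon$ is a fixed parameter and $d_l$ is a service deficit. An algorithm has *ratio* $\rho$ if it always obtains at least $\rho$ times the optimum. Numerical data are rational, and polynomial time means polynomial in the input length and in $T$.

**Definition 1.** A *corridor network* is one whose links are numbered so that, whenever $l<l'<l''$ and $l$ interferes with $l''$, the link $l'$ interferes with at least one of them. ⋄

Write $l\prec l'$ if $l<l'$ and the two links do not interfere. Definition 1 says exactly that $\prec$ is transitive. So the interference graphs of corridor networks are the cocomparability graphs, and the links active in one slot form a chain of $\prec$.

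For example, place the links as points in a strip of width $\sqrt3/2$, and let points at distance at most $1$ interfere. Points that do not interfere are more than $1/2$ apart along the strip. Numbering them along the strip therefore gives a corridor network.

**Definition 2.** The windows of a frame are *nested with depth $H$* if any two of them are either disjoint or contained one in the other, and no slot lies in more than $H$ distinct windows. ⋄

Homogeneous delays have depth $1$. Depth $H$ arises when there are $H$ window lengths, each dividing the next, and windows are aligned to multiples of their length.

## III. Hardness of the Static Problem

The difficulty in proving hardness is that chains can be recombined. If two intended chains share a link, a slot may enter along one and leave along the other. This freedom is what makes the homogeneous problem a flow problem.

We restrict it with packets that have short windows. A slot that serves such packets on both sides of a group of links will be forced to follow one intended chain through the group. If the forcing packets were easy to deliver, they would weaken the bound. We therefore use $H$ classes of packets, each of which encodes a hard covering problem and also does the forcing for all classes with longer windows.

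### A. The Bound

For $q\in[0,1]$, define
$$x_0=0,\qquad x_s=x_{s-1}+e^{-x_{s-1}}-q\quad(1\le s\le H).\tag{1}$$

**Fact 1.** There is a unique $q=q_H$ for which $x_H=1$. For this value, $x_s>0$ for all $s\ge1$, and $\gamma_H:=1-q_H$ satisfies
$$1-1/e<\gamma_H\le 1-1/e+(1-1/e)^H.\qquad\diamond$$

From now on, $x_s$ refers to $q=q_H$. Define positive numbers $\theta_1,\dots,\theta_H$ with sum $1$ by
$$\theta_{s-1}=(1-e^{-x_{s-1}})\,\theta_s\quad(2\le s\le H).\tag{2}$$
Approximately a fraction $\theta_s$ of the packets will belong to class $s$.

### B. A Covering Problem

We start from a balanced, bounded-degree form of Feige's theorem [9]. Appendix B derives this form by adapting his reduction. Edges may be repeated or empty.

**Lemma 1.** For every $\delta\in(0,1)$ there are positive integers $K,\Delta$ with the following property. Consider hypergraphs $(V,F)$, given with a partition $V=V_1\cup\dots\cup V_K$ and an integer $\kappa\ge1$. Every edge has at most one vertex in each part, every vertex lies in exactly $\Delta$ edges, and $|F|=K\kappa\Delta$. It is NP-hard to distinguish these two cases.

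- **YES:** Some set with exactly $\kappa$ vertices in each part meets every edge.
- **NO:** Every $Y\subseteq V$ misses at least a fraction $\exp(-|Y|/(K\kappa))-\delta$ of the edges. ⋄

For each vertex $v$, fix a bijection $f\mapsto\operatorname{port}(v,f)$ from the edges containing $v$ to $\mathbb Z_\Delta$.

### C. Construction of the Network

Fix $H\ge2$ and $\delta\in(0,1)$, and take an instance of Lemma 1. Choose integers $D_1,\dots,D_H\ge K\Delta/\delta^2$, with sum $D$, such that
$$\sum_s|D_s/D-\theta_s|\le\delta.\tag{3}$$
Let $R=\lceil1/\delta\rceil$ and $M=RD$. These numbers depend only on $H$ and $\delta$.

*Layers.* The links will lie in layers $1,\dots,M$, which describe position along the corridor and are unrelated to time. The layers are divided into $R$ consecutive *rounds*. Each round consists of $H$ *stages*, of classes $1,\dots,H$ in that order. A stage of class $s$ has $D_s$ layers.

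*Lines.* Let $G=\mathbb Z_M^K$, with unit vectors $\mathbf u_1,\dots,\mathbf u_K$. A *line* is a pair $\alpha=(j,g)$ in $\Lambda=\{1,\dots,K\}\times G$. Its *direction* is $j$, and its position in layer $i$ is
$$\alpha[i]=g+i\mathbf u_j.$$
For every layer $i$, point $z\in G$, and direction $j$, exactly one line of direction $j$ has position $z$ in layer $i$. We call it $\operatorname{line}_j(i,z)$. Using vector labels to exclude unintended paths is an idea found in [13], [14].

The next lemma supplies shifts that behave as if they were independent of any choices made line by line.

**Lemma 2.** There are vectors $\psi(i,z)\in\mathbb Z_\Delta^K$ such that, for every stage and every family of sets $C_\alpha\subseteq\mathbb Z_\Delta$, $\alpha\in\Lambda$,
$$\operatorname*{avg}_{i,z}\prod_{j=1}^K\mathbf 1\big[\psi_j(i,z)\notin C_{\operatorname{line}_j(i,z)}\big]\ \ge\ \operatorname*{avg}_{i,z}\prod_{j=1}^K\Big(1-\frac{|C_{\operatorname{line}_j(i,z)}|}{\Delta}\Big)-\delta.$$
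Here $i$ ranges over the layers of the stage and $z$ over $G$. ⋄

The table $\psi$ depends only on $H$ and $\delta$, so it is a constant of the reduction.

*Slots.* An *address* is a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_H)\in\Lambda^H$. Give each address $\kappa\Delta$ consecutive slots. List the addresses lexicographically, with coordinate $H$ most significant and coordinate $1$ least significant. Then
$$T=\kappa\Delta|\Lambda|^H.$$
We write $\boldsymbol\alpha_{-s}$ for an address with coordinate $s$ omitted.

*Links and windows.* A layer $i$ of class $s$ contains one link
$$(i,\boldsymbol\alpha_{-s},z,f)$$
for each $\boldsymbol\alpha_{-s}\in\Lambda^{H-1}$, $z\in G$, and $f\in F$. So every layer has $|\Lambda|^{H-1}|G|K\kappa\Delta=T$ links.

Each link has a perfect channel and one packet. Its window consists of the slots whose address agrees with $\boldsymbol\alpha_{-s}$ in coordinates $s+1,\dots,H$. This is an aligned interval of length $\kappa\Delta|\Lambda|^s$. The windows are nested with depth $H$, and the number of distinct windows depends only on $H$ and $\delta$.

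*Tracks.* A stage of class $s$ has a *track* $(\boldsymbol\alpha,v,b)$ for each address $\boldsymbol\alpha$, each $v\in V_j$, and each $b\in\mathbb Z_\Delta$, where $j$ is the direction of $\alpha_s$. In each layer $i$ of the stage, this track visits the link $(i,\boldsymbol\alpha_{-s},\alpha_s[i],f)$, where $f\ni v$ is determined by
$$\operatorname{port}(v,f)=b+\psi_j(i,\alpha_s[i]).\tag{4}$$

Distinct tracks of a stage with the same address are disjoint. Indeed, a link determines $f$, the edge $f$ has at most one vertex $v$ in $V_j$, and (4) then determines $b$.

*Interference.* Draw an arc from each link of a track to the next link of that track. Also draw an arc from the last link of each track to the first link of every track with the same address in the next stage. Tag each arc with that address, allowing parallel arcs. Two links interfere unless there is a directed path from one to the other. Reachability is transitive, so numbering the links layer by layer gives a corridor network.

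### D. Hardness Results

The tracks give a perfect schedule in the YES case.

**Lemma 3.** In the YES case, every packet can be delivered. ⋄

The next two lemmas show when a slot must follow a track, and how little tracks can cover in the NO case.

**Lemma 4.** Let $S$ be a stage of class $s$. Suppose a slot serves a link of class less than $s$ before $S$, and another link of class less than $s$ after $S$. Then all the links it serves in $S$ lie on one track. ⋄

**Lemma 5.** In the NO case, any $m$ tracks of a stage visit at most a fraction $1-e^{-m/T}+2\delta$ of its links. ⋄

A slot can escape Lemma 4 in class $s$ only outside the part of the corridor spanned by its packets of lower classes. These spans grow with $s$, so the gains from escaping form a telescoping sum. This gives our main result.

**Theorem 1.** Fix $H\ge2$ and $\eta>0$. Consider corridor networks with perfect channels, one packet per link, and windows nested with depth $H$. It is NP-hard to distinguish the following cases:

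1. all packets can be delivered;
2. no schedule delivers more than a fraction $\gamma_H+\eta$ of the packets.

This holds even when the number of distinct windows is bounded by a constant depending only on $H$ and $\eta$. ⋄

Letting $H$ grow and using Fact 1 gives the following.

**Corollary 1.** Unless P = NP, in none of the three channel models does the frame problem on corridor networks have a polynomial-time algorithm with constant ratio greater than $1-1/e$. This is true even when all weights are equal. ⋄

## IV. Approximation by Flow Decomposition

We now show how closely these bounds can be approached. Let
$$\rho_H=\frac{1-e^{-1}}{1-e^{-H}}.$$

The algorithm solves a linear program with one flow for each slot. Rounding the slots independently, as in [8], gives $1-1/e$. To do better, we choose one level of windows and round all slots in each of these windows together. Packets at that level lose nothing, packets at higher levels keep a fraction $1-1/e$, and packets at lower levels may be lost. We then take the best level. The comparison of solutions favoring different levels is related to the choice between private and shared rewards in [11].

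**Theorem 2.** On corridor networks, the frame problem has deterministic polynomial-time algorithms with the following ratios:

1. $\rho_H$, for windows nested with depth $H$, with known channel state or per-frame feedback;
2. $1-1/e$, for arbitrary windows, in each of the three channel models. ⋄

Part 2 is an application of standard rounding and is included to establish tightness. Since $\rho_H\ge1-1/e+(1-1/e)e^{-H}$, we obtain the following.

**Corollary 2.** Assume P ≠ NP. On corridor networks with arbitrary windows, the best constant polynomial-time ratio is exactly $1-1/e$ in each channel model. For windows nested with depth $H$, with known channel state or per-frame feedback, the supremum of such ratios lies in $[\rho_H,\gamma_H]$. In particular, it is $1-1/e+e^{-\Theta(H)}$. ⋄

The first values, rounded outward, show that most of the loss occurs with the second level of windows.

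| Depth $H$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| Achievable, $\rho_H$ | 1 | 0.731 | 0.665 | 0.643 | 0.636 | $1-1/e$ |
| Upper bound, $\gamma_H$ | 1 | 0.769 | 0.698 | 0.668 | 0.653 | $1-1/e$ |

## V. Online Scheduling

Theorem 1 concerns a single frame. It leaves open whether a scheduler of a different form could do better over many frames. We now rule this out for schedulers with polynomial deficits.

As in [1], arrivals and channels are i.i.d. across frames and independent of each other. Link $l$ receives $a_l(k)$ packets in frame $k$, with mean $\lambda_l$ and finite variance. It may lose a fraction $p_l$ of them, so it requires the rate $r_l=\lambda_l(1-p_l)$. Its deficit starts at $d_l(1)=0$ and evolves as
$$d_l(k+1)=[d_l(k)+\tilde a_l(k)-I_l(k)]^+,$$
where $\tilde a_l(k)$ is binomial with parameters $a_l(k)$ and $1-p_l$.

The capacity region $\mathcal C$ consists of the vectors dominated by the mean delivery vector of some scheduling rule, with no limit on computation. Let $N$ be the sum of $T$, $\sum_lE[a_l^2]$, and the length of the description of the system. The scheduler is given this description.

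**Definition 3.** A possibly randomized scheduler *efficiently achieves the fraction $\rho$* on a family of systems if two conditions hold.

1. Its computation in each frame is polynomial in $N$ and in the length of the observed history.
2. There is a polynomial $P$ such that, whenever $\xi>0$ and $r+\xi\mathbf 1\in\rho\,\mathcal C$,
$$\frac1k\sum_{j=1}^kE\Big[\sum_ld_l(j)\Big]\le P(N,1/\xi)\quad\text{for all }k.\qquad\diamond$$

The second condition prevents a scheduler from spreading an exhaustive search over exponentially many frames while deficits accumulate.

**Theorem 3.** On corridor networks the following hold.

1. Under the assumptions of either part of Theorem 2, running its algorithm with $\pi_l=d_l(k)$ efficiently achieves the corresponding fraction, $\rho_H$ or $1-1/e$.
2. Unless NP = RP, no scheduler efficiently achieves a constant fraction greater than $\gamma_H$ for windows nested with depth $H\ge2$, or greater than $1-1/e$ for arbitrary windows. This holds even with perfect channels and independent Bernoulli arrivals. ⋄

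The first part uses the usual drift argument for imperfect scheduling [18]. The second passes from static to dynamic hardness in the spirit of [5].

## VI. Conclusions

The optimality guarantees of [1] are the same for homogeneous and heterogeneous delays, but their polynomial-time versions differ. On corridor networks with known channels or per-frame feedback, the efficiently achievable fraction of the capacity region falls from $1$ to exactly $1-1/e$, unless NP = RP. For nested windows, it approaches this limit exponentially fast in the depth.

These are worst-case results. The hard networks have large constants, use different arrival times as well as different deadlines, and are not claimed to have a geometric realization. We leave open the exact ratio for fixed $H\ge2$, the ratio for interval or unit disk interference graphs, and the ratio when all packets arrive in the first slot.

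## Appendix A. Proof of Fact 1

The map $x\mapsto x+e^{-x}$ is at least $1$ and strictly increasing on $[0,\infty)$. Hence $x_s\ge1-q\ge0$ for $s\ge1$, and by induction $x_H$ is continuous and strictly decreasing in $q$.

For $q=0$ we have $x_H\ge1$. For $q=1/e$, the point $1$ is fixed by the recursion, so $x_H<1$. Thus $q_H$ exists, is unique, and is less than $1/e$. In particular, $x_s>0$ for $s\ge1$.

Using $e^{-x}\ge e^{-1}(2-x)$ in (1) gives
$$1-x_s\le(1-1/e)(1-x_{s-1})-(1/e-q_H).$$
Iterating and discarding all but the last of the negative terms gives $0\le(1-1/e)^H-(1/e-q_H)$. ∎

## Appendix B. Proof of Lemma 1

We use the following standard consequence of the PCP theorem [15] and parallel repetition [16], applied to formulas in which every variable occurs five times [9].

**Fact 2 (Label Cover).** For every $\zeta>0$ there are integers $d_A,d_B$ and finite sets $\Sigma,\Gamma$ for which the following problem is NP-hard. The input is a bipartite graph with sides $A,B$, whose vertices have degrees $d_A,d_B$ respectively, together with a map $P_{ab}:\Sigma\to\Gamma$ for each edge. A labeling of $A$ by $\Sigma$ and of $B$ by $\Gamma$ satisfies the edge $ab$ if $P_{ab}$ sends the label of $a$ to that of $b$. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\zeta$ can be satisfied. ⋄

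Choose an integer $r\ge1+3/\delta$ and an integer $Z_0$ with $(1-1/r)^{Z_0}\le\delta/3$. Set $\zeta=\delta/(3r^2Z_0^2)$.

Replace the Label Cover instance by the disjoint union of $|\Sigma|$ copies, with the labels in $\Sigma$ renamed by a different cyclic shift in each copy. Both cases are preserved. In the satisfiable case, some satisfying labeling now uses each element of $\Sigma$ exactly $\kappa:=|A|/|\Sigma|$ times.

The hypergraph has $K=r|\Sigma|$ parts, indexed by $(i,\sigma)\in[r]\times\Sigma$, where $[r]=\{1,\dots,r\}$. Part $(i,\sigma)$ is $\{(i,\sigma,a):a\in A\}$. For each $b\in B$, each sequence $a_1,\dots,a_r$ of neighbors of $b$ with repetitions allowed, and each function $h:\Gamma\to[r]$, create the edge
$$\{(i,\sigma,a_i):h(P_{a_ib}(\sigma))=i\}.$$
It has at most one vertex in each part. Every vertex has degree $\Delta=d_Ad_B^{r-1}r^{|\Gamma|-1}$, and
$$|F|=|B|d_B^rr^{|\Gamma|}=r|A|\Delta=K\kappa\Delta.$$

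*YES case.* Let $\sigma(a)$ be the label of $a$ in a balanced satisfying labeling, and take all vertices $(i,\sigma(a),a)$. This set has $\kappa$ vertices in each part. It meets the edge above at the index $i$ obtained by applying $h$ to the label of $b$.

*NO case.* Given $Y$, put $\beta=|Y|/(K\kappa)$ and $\Sigma_i(a)=\{\sigma:(i,\sigma,a)\in Y\}$. Draw a uniform edge $(b,a_1,\dots,a_r,h)$ and set
$$Z=\sum_i|\Sigma_i(a_i)|,\qquad\Gamma_i=P_{a_ib}(\Sigma_i(a_i)).$$
Each $a_i$ is uniform on $A$, so $E[Z]=r\beta$.

Fix $i\ne i'$, and let $p$ be the probability that $Z\le Z_0$ and $\Gamma_i\cap\Gamma_{i'}\ne\emptyset$. Label each $a$ by a uniform element of $\Sigma_i(a)$. Label each $b$ by choosing a uniform neighbor $a'$ and applying $P_{a'b}$ to a uniform element of $\Sigma_{i'}(a')$. Use arbitrary labels when a list is empty. This labeling satisfies an expected fraction at least $p/Z_0^2$ of the edges, so $p\le\zeta Z_0^2$.

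By a union bound, the probability that $Z\le Z_0$ and the sets $\Gamma_i$ are not pairwise disjoint is at most $\delta/3$. When they are pairwise disjoint, the probability over $h$ that $Y$ misses the edge is
$$(1-1/r)^{\sum_i|\Gamma_i|}\ge(1-1/r)^Z.$$
When $Z>Z_0$, the right side is at most $\delta/3$. By Jensen's inequality, the fraction of edges missed is therefore at least
$$E[(1-1/r)^Z]-2\delta/3\ge(1-1/r)^{r\beta}-2\delta/3.$$
Finally,
$$(1-1/r)^{r\beta}\ge e^{-\beta}e^{-\beta/(r-1)}\ge e^{-\beta}-\frac{\beta e^{-\beta}}{r-1}\ge e^{-\beta}-\delta/3.\qquad∎$$

## Appendix C. Proofs of Lemmas 2–5

**Proof of Lemma 2.** Different stages use different entries of $\psi$, so consider one stage, of class $s$. Choose its $D_s|G|$ vectors independently and uniformly.

For a fixed family $(C_\alpha)$, the left side is an average of independent indicators, and its mean is the average on the right side. By Hoeffding's inequality, the required bound fails with probability at most
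$$\exp(-2\delta^2D_s|G|)\le\exp(-2K\Delta|G|).$$
There are $2^{K\Delta|G|}$ families, so some choice works for all of them. ∎

**Proof of Lemma 3.** Let $Y$ be the set given by the YES case. Consider a stage of class $s$ and an address $\boldsymbol\alpha$, and let $j$ be the direction of $\alpha_s$. Assign the $\kappa\Delta$ slots of this address bijectively to the tracks $(\boldsymbol\alpha,v,b)$ with $v\in Y\cap V_j$ and $b\in\mathbb Z_\Delta$.

The tracks assigned to one slot in successive stages have the same address. They join into a directed path, so their links do not interfere. The slot belongs to the window of each of these links.

Now take any link $(i,\boldsymbol\alpha_{-s},z,f)$. Choose $v\in f\cap Y$, say $v\in V_j$. Put $\alpha_s=\operatorname{line}_j(i,z)$ and $b=\operatorname{port}(v,f)-\psi_j(i,z)$. The assigned track $(\boldsymbol\alpha,v,b)$ visits this link. Transmitting each packet in one slot whose track visits it delivers all packets. ∎

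**Proof of Lemma 4.** Give every link a position in $G$ as follows. A link $(i,\boldsymbol\alpha_{-s},z,f)$ of class $s$ has position $z$. A link of any other class, in layer $i$, records a line $\alpha_s$, and its position is $\alpha_s[i]$. By construction, an arc from layer $i$ to layer $i+1$ with tag $\boldsymbol\alpha$ goes from position $\alpha_s[i]$ to position $\alpha_s[i+1]$.

Let $\alpha^*$ be coordinate $s$ of the slot's address, and let $j$ be its direction. Let the two links in the hypothesis lie in layers $i'<i''$. Their classes are less than $s$ and their windows contain the slot, so both record $\alpha^*$ in coordinate $s$. Their positions are therefore $\alpha^*[i']$ and $\alpha^*[i'']$.

The links served in the slot form a chain. Hence there is a directed path between these two links that contains every link the slot serves in $S$. This path has $i''-i'<M$ arcs. Each arc adds a unit vector to the position, and the total displacement is $(i''-i')\mathbf u_j$.

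For $j'\ne j$, the number of arcs adding $\mathbf u_{j'}$ is a multiple of $M$ and is less than $M$, so it is zero. The path thus stays on $\alpha^*$. A line is determined by its direction and its position in one layer, so every tag on the path has coordinate $s$ equal to $\alpha^*$.

Inside $S$, which has at least two layers, every arc belongs to a track. Two consecutive arcs share a link of class $s$, and that link records all the other coordinates of their tags. Their tracks therefore have the same address and a common link, so they are the same track. ∎

**Proof of Lemma 5.** Let the stage have class $s$, and first fix $\boldsymbol\alpha_{-s}$. For a line $\alpha$ of direction $j$ and a vertex $v\in V_j$, let $B(\alpha,v)$ be the set of $b$ for which the track $(\boldsymbol\alpha,v,b)$ with $\alpha_s=\alpha$ is among the chosen tracks.

Fix an edge $f$. For a line $\alpha$ of direction $j$, set
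$$C_\alpha=\{\operatorname{port}(v,f)-b:b\in B(\alpha,v)\}$$
if $f\cap V_j=\{v\}$, and set $C_\alpha=\emptyset$ if $f\cap V_j=\emptyset$. By (4), the link $(i,\boldsymbol\alpha_{-s},z,f)$ is unvisited exactly when $\psi_j(i,z)\notin C_{\operatorname{line}_j(i,z)}$ for every $j$.

Apply Lemma 2, and average over $f$ and $\boldsymbol\alpha_{-s}$. The unvisited fraction of the stage is at least
$$\operatorname*{avg}_{\boldsymbol\alpha_{-s},i,z}\ \operatorname*{avg}_{f}\prod_{v\in f}(1-y_v)-\delta,\tag{5}$$
where $y_v=|B(\operatorname{line}_j(i,z),v)|/\Delta$ for $v\in V_j$.

For fixed $(\boldsymbol\alpha_{-s},i,z)$, form a random set $Y$ by including each vertex $v$ independently with probability $y_v$. The inner average in (5) is the expected fraction of edges missed by $Y$. By the NO property and Jensen's inequality, it is at least
$$\exp\Big(-\frac{\sum_vy_v}{K\kappa}\Big)-\delta.$$

In any fixed layer $i$, each chosen track contributes $1/\Delta$ to $\sum_vy_v$ for exactly one pair $(\boldsymbol\alpha_{-s},z)$. The average of $\sum_vy_v/(K\kappa)$ is therefore
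$$\frac{m}{K\kappa\Delta|\Lambda|^{H-1}|G|}=\frac mT.$$
A second use of Jensen's inequality bounds (5) below by $e^{-m/T}-2\delta$. ∎

## Appendix D. Proof of Theorem 1

We may assume $\eta<1$. Take $\delta=\eta/4$. The network has $MT$ links, where $M$ is constant and $T$ is a constant multiple of $\kappa$, so it is built in deterministic polynomial time. Lemma 3 handles the YES case. In the NO case, fix any feasible schedule.

For a slot $t$, let $J_s(t)$ be the smallest interval of rounds containing every round in which $t$ serves a link of class at most $s$. It is empty if there is no such round. Put
$$A_s=\frac1{RT}\sum_t|J_s(t)|.$$
The intervals increase with $s$, so $0=A_0\le A_1\le\dots\le A_H\le1$.

Fix $s$ and consider the stage of class $s$ in round $n$. Call slot $t$ *pinned* there if $n$ belongs to $J_{s-1}(t)$ and is not its last round. Within a round, lower classes come first. A pinned slot therefore serves links of class less than $s$ both before and after this stage, and Lemma 4 confines it to one track.

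Call a slot *free* at this stage if it serves a link there and is not pinned. Let $m_n$ and $m'_n$ be the numbers of pinned and free slots. If $t$ is free, then $n$ either lies in $J_s(t)\setminus J_{s-1}(t)$ or is the last round of $J_{s-1}(t)$. Thus
$$\frac1{RT}\sum_nm_n\le A_{s-1},\qquad\frac1{RT}\sum_nm'_n\le A_s-A_{s-1}+\frac1R.\tag{6}$$

A slot serves at most one of the $T$ links of a layer. By Lemma 5, the delivered fraction of this stage is at most
$$1-e^{-m_n/T}+2\delta+m'_n/T.$$
Average over $n$, using concavity, (6), and $1/R\le\delta$. The delivered fraction $\phi_s$ of class $s$ satisfies
$$\phi_s\le1-e^{-A_{s-1}}+A_s-A_{s-1}+3\delta.\tag{7}$$

Write $\nu_s=A_s-x_s$, so that $\nu_0=0$ and $\nu_H\le0$. Substituting $e^{-A_{s-1}}\ge e^{-x_{s-1}}(1-\nu_{s-1})$ and (1) into (7) gives
$$\phi_s\le\gamma_H+\nu_s-(1-e^{-x_{s-1}})\nu_{s-1}+3\delta.$$
Multiply by $\theta_s$ and sum. By (2), the terms in $\nu_1,\dots,\nu_{H-1}$ cancel, leaving
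$$\sum_s\theta_s\phi_s\le\gamma_H+\theta_H\nu_H+3\delta\le\gamma_H+3\delta.$$

Class $s$ contains a fraction $D_s/D$ of all packets. By (3), the total delivered fraction is at most $\gamma_H+4\delta=\gamma_H+\eta$. ∎

## Appendix E. Proof of Theorem 2

We first treat known channel state and per-frame feedback.

*Reduction to units.* Suppose a batch of $a$ packets at link $l$ is given $k$ slots of its window $W$. Its value is $\pi_l\min(a,kc_l)$ in the first model and $\pi_l\bar c_l\min(a,k)$ in the second. Both are concave in $k$.

Replace the batch by $|W|$ *units* with window $W$, whose weights are the successive increments of this value. Order units of different links by $\prec$, and make units of the same link incomparable. Since the increments are nonincreasing, any $k$ units of a batch weigh at most the value of $k$ slots, with equality for the first $k$ units.

The problem is therefore to choose a chain of units for each slot so as to maximize the weight of the units chosen at least once inside their windows. Write $\omega_u$ and $W_u$ for the weight and window of unit $u$.

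*Linear program.* Form an acyclic graph on the units, with an arc from $u$ to $u'$ whenever $u\prec u'$. Add a source with arcs to all units, a sink with arcs from all units, and an arc from source to sink. Paths from source to sink correspond to chains.

For each slot $t$, take a flow of value $1$, and let $z_{ut}$ be the amount passing through $u$. Maximize $\sum_u\omega_uy_u$ subject to
$$0\le y_u\le1,\qquad y_u\le\sum_{t\in W_u}z_{ut}.$$
Every schedule gives a feasible solution, so the optimal value $U$ is at least the optimum of the frame problem.

*Rounding.* Partition the slots into blocks. For a block $B$, add the flows of its slots and put $z_{uB}=\sum_{t\in B}z_{ut}$. Consider all flows of value $|B|$ whose amount through each $u$ lies between $\lfloor z_{uB}\rfloor$ and $\lceil z_{uB}\rceil$.

A flow polytope with integer bounds has integer vertices, and a rational point in it can be written in polynomial time as a convex combination of polynomially many vertices [17]. Apply this to the summed flow. Split each resulting integer flow into $|B|$ paths, and assign the paths to the slots of $B$ in a fixed order. Independently for each block, draw one of these flows with the probability given by the convex combination.

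The paths of $B$ visit $u$ with probability $\min(1,z_{uB})$. If $W_u$ is a single block, $u$ is thus served with probability at least $y_u$. If $W_u$ is a union of blocks, it is served with probability at least
$$1-\exp\Big(-\sum_{B\subseteq W_u}\min(1,z_{uB})\Big)\ge1-e^{-y_u}\ge(1-1/e)y_u.$$
Taking every slot as a block gives expected value at least $(1-1/e)U$ for arbitrary windows.

*Nested windows.* Define the level of a window $W$ as the largest $s$ for which there are windows $W_1\subsetneq\dots\subsetneq W_s=W$. Levels are at most $H$, and distinct windows of the same level are disjoint. Let $U_s$ be the contribution of level $s$ to $U$.

For each $s$, take as blocks the windows of level $s$ and the remaining single slots. Every window of higher level is a union of these blocks. The expected value of this rounding is at least
$$U_s+(1-1/e)\sum_{s'>s}U_{s'}.$$
Average these $H$ bounds with coefficients $\rho_He^{-(s-1)}$, which sum to $1$. The coefficient of $U_s$ becomes
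$$\rho_H\Big[e^{-(s-1)}+(1-1/e)\sum_{j=1}^{s-1}e^{-(j-1)}\Big]=\rho_H.$$
So one of the $H$ roundings has expected value at least $\rho_HU$.

*Per-slot feedback.* Use the same flows on the links themselves. For a batch of $a$ packets at link $l$ with window $W$, use a variable $y\ge0$ with objective coefficient $\pi_l$, and impose
$$y\le a,\qquad y\le\bar c_l\sum_{t\in W}z_{lt}.$$
Under any policy, the law of the chain chosen in slot $t$ defines a flow of value $1$. The choice is independent of that slot's channel states. Hence the expected deliveries satisfy these constraints, and the linear program bounds the optimum.

Draw one path per slot independently, and keep a selected link silent if it has no packet to send. The batch delivers $\min(a,X)$ packets, where $X$ counts the slots of $W$ in which $l$ is selected and its channel is good. This is a sum of independent indicators with $E[X]\ge y$.

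Place each of these $X$ slots in one of $a$ bins, independently and uniformly. The number of occupied bins is at most $\min(a,X)$, so
$$E[\min(a,X)]\ge a(1-e^{-y/a})\ge(1-1/e)y.$$

*Derandomization.* Each block makes an independent choice from an explicit list of polynomial length. After any of these choices are fixed, the expected value is computable in polynomial time. It is a sum of product expressions in the first two models, and it follows by convolution of indicators in the third. Fix the choices one at a time without decreasing this expectation. For nested windows, do so for each of the $H$ roundings and return the best schedule. ∎

## Appendix F. Proof of Theorem 3

*Part 1.* Let the algorithm have ratio $\rho$, and suppose $r+\xi\mathbf 1\in\rho\,\mathcal C$. Given $d(k)=d$, averaging its guarantee over the frame's arrivals and channels gives
$$\sum_ld_lE[I_l(k)\mid d(k)=d]\ge\rho\sup_{\mu\in\mathcal C}\sum_ld_l\mu_l\ge\sum_ld_l(r_l+\xi).$$

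Let $\Phi(d)=\frac12\sum_ld_l^2$ and $B=\frac12\sum_lE[a_l^2]$. Both $\tilde a_l$ and $I_l$ lie in $[0,a_l]$, so
$$E[\Phi(d(k+1))\mid d(k)=d]-\Phi(d)\le B-\xi\sum_ld_l.$$
Summing over frames gives the bound in Definition 3 with $B/\xi\le N/\xi$. It also gives $E[d_l(k)]\le\sqrt{2Bk}$, so all rate requirements are met.

*Part 2.* Suppose a scheduler efficiently achieves $\rho\in(\gamma_H,1]$ at depth $H$. Choose rational constants $\gamma>\gamma_H$, $\xi>0$, and $\lambda\in(0,1)$ with $\gamma+2\xi\le\rho\lambda$.

Take an instance of Theorem 1 with $\eta=\gamma-\gamma_H$, and let $n$ be its number of links. In each frame, let each of its packets be present independently with probability $\lambda$. Choose $p_l$ so that $r_l=\gamma+\xi$. The size $N$ of this system is polynomial in that of the instance.

Simulate the scheduler for $k=1+\lceil4P(N,1/\xi)/\xi\rceil$ frames, where we may assume $P\ge1$. Accept if some frame delivers more than $\gamma n$ packets. This takes polynomial time. A NO instance is never accepted, because a schedule for a subset of the packets is also a schedule for the full instance.

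In a YES instance, all packets that are present can be delivered. Thus $\lambda\mathbf 1\in\mathcal C$ and $r+\xi\mathbf 1\in\rho\,\mathcal C$. Let $\beta$ be the acceptance probability. Each simulated frame delivers at most $(\gamma+\beta)n$ packets in expectation, so
$$E\Big[\sum_ld_l(j)\Big]\ge(j-1)(\xi-\beta)n\qquad(1\le j\le k).$$
Averaging over $j$ gives $(k-1)(\xi-\beta)n/2\le P(N,1/\xi)$, and hence $\beta\ge\xi/2$.

A constant number of repetitions therefore solves an NP-hard problem with one-sided error, so NP = RP. For arbitrary windows and $\rho>1-1/e$, use Fact 1 to choose $H$ with $\gamma_H<\rho$. ∎
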